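# When Is a SURE-Tuned Empirical Bayes Estimator Minimax? Thresholds for Unbalanced Gaussian Designs With Known Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes and ridge estimators are often tuned by minimizing Stein's unbiased risk estimate (SURE). We study when the tuned estimator dominates least squares in finite samples, for Gaussian data with known variance. For independent observations with variances $V_i$, shrunk toward the origin, the threshold for minimaxity is $\sum V_i^2\asymp V_{\max}^{5/4}(\sum V_i)^{3/4}$, up to absolute constants. Under prediction loss a three-quarters law also holds for several variance components, with constants depending on their number and on the correlation between the blocks.

The two-way estimator of Weinstein (2015), under unweighted loss, is not minimax in any complete unbalanced table. If its risk estimate is computed from the least squares fit instead, it is minimax in every connected design with at least $C\nu^5\log^2(2\nu)$ levels per factor, where $\nu$ is the condition number of the design. The exponent 5 is sharp. The positive results follow from a multiplicative oracle inequality that holds at every parameter value.

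## 1. Introduction

Suppose that a least squares estimate $X\sim N(\theta,\Sigma)$ is available, with $\Sigma$ known and $\theta$ nonrandom, and that the loss is quadratic. A normal prior with unspecified hyperparameters gives a family of linear Bayes rules. The SURE estimator $\widehat\theta$ uses the member whose unbiased risk estimate (Stein, 1981) is smallest. Examples are ridge regression tuned by $C_L$ (Mallows, 1973), the one-way estimator of Xie, Kou and Brown (2012), and the two-way estimator of Weinstein (2015, Chapter 2), developed further by Brown, Mukherjee and Weinstein (2018).

With equal variances this procedure gives a James–Stein estimator. That estimator is minimax, and it nearly matches the best rule in the family. Weinstein (2015, Preface) identifies the loss of this agreement as the main difficulty of unbalanced data. In the one-way layout he recovers minimaxity by leaving the parametric family. In the two-way layout he keeps the family and settles for asymptotic guarantees.

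Earlier work treats the two goals separately. Li (1986), Kneip (1994), Xie et al. (2012) and Brown et al. (2018) compare SURE estimators with an oracle, and Bellec and Yang (2020) obtain a smaller remainder by aggregation. These bounds cannot establish minimaxity, because the oracle's advantage over $X$ tends to zero as $\theta$ grows and the remainder does not. Berger (1976), Strawderman (1978), Casella (1980), Maruyama and Strawderman (2005) and Tan (2015) prove minimaxity for rules built for that purpose. The closest work is that of Tibshirani and Rosset (2019), who study the bias of minimized SURE. They obtain dominance for equal variances, and treat unequal variances by implicit differentiation under smoothness assumptions. In general, however, the criterion is not convex and its minimizer jumps.

One quantity measures both goals. Let

$$D(\theta)=R(\theta,X)-R(\theta,\widehat\theta)$$

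be the saving in risk, and let $D^*(\theta)>0$ be the supremum of the savings over fixed hyperparameters. Adapting a term of Efron and Morris (1973), define the worst-case *relative savings loss*

$$\mathrm{RSL}=\sup_\theta\frac{D^*(\theta)-D(\theta)}{D^*(\theta)}.$$

The estimator is minimax exactly when $\mathrm{RSL}\le1$. If $\mathrm{RSL}\le\epsilon<1$, it keeps a fraction $1-\epsilon$ of the oracle's saving at every $\theta$, and so has smaller risk than least squares everywhere.

We bound RSL in terms of the design and show that the resulting conditions are of the right order. The threshold is determined by the jumps of the minimizer, which occur at moderate values of $\theta$.

Section 2 treats the one-way layout, and Section 3 treats several variance components under prediction loss. Section 4 concerns cross-classified designs under unweighted loss. Section 5 proves the inequality behind all the positive results. The remaining proofs are in the Appendix. Throughout, ties in SURE may be broken by any measurable rule, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

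## 2. The One-Way Layout

Let $X_i\sim N(\theta_i,V_i)$ independently for $1\le i\le n$, with loss $\sum_i q_i(\widehat\theta_i-\theta_i)^2/V_i$. We assume

$$1=V_1\ge V_2\ge\dots\ge V_n>0,\qquad 1=q_1\ge q_i>0 .$$

After a change of scale this covers sum-of-squares loss ($q_i=V_i$) and standardized loss ($q_i=1$). The Bayes rule for the prior $N(0,1/t)$ is $\{1-g_i(t)\}X_i$, where $g_i(t)=tV_i/(1+tV_i)$. The SURE estimator minimizes

$$\sum_i q_i\{1-2g_i(t)+g_i(t)^2X_i^2/V_i\}\tag{2.1}$$

over $t\in[0,\infty]$. Put

$$P=\sum_iq_i,\qquad d=\sum_iq_iV_i,\qquad \kappa=P^{3/2}/d^2 .$$

**Theorem 1.** *There is an absolute constant $C\ge1$ such that:*

*(a) if $C\kappa\le1$, then $\mathrm{RSL}\le C\kappa$;*

*(b) if $Cd\le P$, then $\mathrm{RSL}\ge\kappa/C$.*

*In particular, the SURE estimator is minimax if $\kappa\le1/C$ and is not minimax if $\kappa>C^2$.*

The last assertion follows from (b) because $d\le P/\sqrt\kappa$.

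Remarks:

1. For sum-of-squares loss, the threshold $d\asymp P^{3/4}$ is the one in the abstract. If $V_i=i^{-\alpha}$ and $n$ is large, the estimator is minimax for $0\le\alpha<1/5$ and is not minimax for $1/5<\alpha\le1$.

2. If $g_i(t)$ is replaced by its linearization $tV_i$, Stein's identity shows that the tuned rule is minimax as soon as $d\ge4$. This is a condition of the classical type. By Theorem 1, the actual SURE estimator can fail to be minimax with $d$ arbitrarily large.

3. The failure occurs when very light and very heavy shrinkage have nearly equal risks. SURE then acts as a preliminary test between them, and suffers the familiar defect of such estimators (Sclove, Morris and Radhakrishnan, 1972). A wrong choice costs order $\sqrt P$, while the available saving is at most of order $d^2/P$.

## 3. Several Variance Components Under Weighted Loss

Consider a Gaussian linear model of full column rank with known error variance. The coefficients consist of an unpenalized block, possibly empty, and $k$ blocks of dimensions $p_j\ge2$. Let $X\sim N(\beta,\Sigma)$ be the least squares estimate of these $k$ blocks. The best linear unbiased predictor, or equivalently ridge regression with one penalty per block, is

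$$X-\Sigma(\Lambda+\Sigma)^{-1}X,\qquad \Lambda=\mathrm{diag}(\lambda_1I_{p_1},\dots,\lambda_kI_{p_k}).$$

Up to scale and a term common to all these rules, the prediction loss is $(\widehat\beta-\beta)^\top\Sigma^{-1}(\widehat\beta-\beta)$. We choose $\lambda\in[0,\infty]^k$ by SURE for this loss, which is Mallows' $C_L$. In an additive layout the blocks are orthonormal contrasts for the factors, the intercept is unpenalized, and the loss weights each cell by its count.

Let $V=\mathrm{diag}(\Sigma_{11},\dots,\Sigma_{kk})$, and let $\delta>0$ be a lower bound on the eigenvalues of $V^{-1/2}\Sigma V^{-1/2}$. Put

$$d_j=\mathrm{tr}(\Sigma_{jj})/\|\Sigma_{jj}\|,\qquad \kappa=\max_j\,p_j^{3/2}/d_j^2 .$$

**Theorem 2.** *There is a constant $C$, depending only on $k$ and $\delta$, such that:*

*(a) if $C\kappa\le1$, then $\mathrm{RSL}\le C\kappa$, and the SURE estimator is minimax;*

*(b) if $\kappa\ge C$, the SURE estimator is not minimax.*

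Remarks:

1. For $k=1$ we have $\delta=1$. Ordinary ridge regression with $p$ predictors and Gram eigenvalues $s_i$, tuned by $C_L$, therefore has the threshold $\sum_i s_{\min}/s_i\asymp p^{3/4}$ for dominating least squares.

2. For two factors one can take $1-\delta$ to be the largest canonical correlation between the estimated row and column contrasts. It is zero for proportional counts, however unequal the margins are.

## 4. The Cross-Classified Model Under Sum-of-Squares Loss

Let the vector $\eta$ of cell means of a $k$-way table lie in the additive space $\mathcal L=E_0\oplus E_1\oplus\dots\oplus E_k$. Here $E_0$ is spanned by the constant vector $\mathbf 1$, and $E_j$ contains the centered effects of factor $j$. Write $P_j$ for the orthogonal projection on $E_j$. The loss is $|\widehat\eta-\eta|^2$, summed over all cells.

Cells may be empty, provided that $\eta$ is estimable; we then call the design connected. Let $X\sim N(\eta,\Sigma)$ be the weighted least squares estimate, with $\Sigma$ regarded as an operator on $\mathcal L$. Put

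$$\nu=\|\Sigma\|\,\|\Sigma^{-1}\|,\qquad p=\min_{j\ge1}\dim E_j .$$

In a complete table, $\nu$ is at most the ratio of the largest cell count to the smallest.

Independent normal effects, with one variance for each factor and general mean $\mu$, give the Bayes rule $X-s$, where

$$s=\Sigma(\Lambda+\Sigma)^{-1}(X-\mu\mathbf 1),\qquad \Lambda=\sum_{j=1}^k\lambda_j(P_0+P_j).$$

An unbiased estimate of its risk is

$$\mathrm{tr}\,\Sigma-2a+|s|^2,\qquad a=\mathrm{tr}\{\Sigma(\Lambda+\Sigma)^{-1}\Sigma\}.\tag{4.1}$$

We minimize over $\mu\in\mathbb R$ and $\lambda_j\ge0$. Limits with $\lambda_j\to\infty$ are included so that the minimum is attained; see (A.1).

In a complete two-way table, Weinstein (2015, equations 2.16–2.17) computes SURE from the vector $y$ of cell averages. Up to scale and terms free of the hyperparameters, his criterion is $|y-X+s|^2-2a$, or equivalently

$$-2a+|s|^2+2\langle s,\zeta\rangle,\qquad \zeta=P_{\mathcal L}\,y-X.\tag{4.2}$$

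The vector $\zeta$ is the difference between the unweighted and weighted least squares fits. It has mean zero and is independent of $X$. Thus (4.1) is, up to a constant, the conditional expectation of (4.2) given $X$. The difference between them decides whether minimaxity is possible.

**Theorem 3.** *Consider a complete two-way table with at least two rows and two columns, whose cell counts are not all equal. The estimator that minimizes (4.2) is not minimax.*

**Theorem 4.** *Let the hyperparameters minimize (4.1).*

*(a) There is a constant $C$, depending only on $k$, such that in every connected design*

$$\mathrm{RSL}\le C\log(2\nu)\sqrt{\nu^5/p}$$

*whenever the right side is at most 1. In particular, the estimator is minimax if $p\ge C^2\nu^5\log^2(2\nu)$.*

*(b) There is an absolute constant $C$ with the following property. For integers $\nu\ge C$ and $C\nu\le r\le\nu^5/C$, there is a complete $r\times r$ table, with counts in $\{1,\nu\}$ and condition number $\nu$, in which the estimator is not minimax.*

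Remarks:

1. Part (a) places no restriction on $\eta$ and allows the factors to have very different numbers of levels. For $k=1$ it covers the estimator of Xie et al. (2012) with data-driven location.

2. Theorem 3 is a finite-sample statement and does not conflict with asymptotic optimality. We do not treat the variant of Brown et al. (2018), in which $\mu$ is confined between sample quantiles.

## 5. Risk Properties of a SURE Minimizer

Let $Y=\theta+Z$ with $Z$ standard normal, and let $\|A\|\le1$. We estimate $A\theta$ under squared error by rules $AY-S_tY$. The index $t$ ranges over a compact metric space. The matrices $S_t$ and the function $a(t)\ge0$ are continuous in $t$, with $a\not\equiv0$, and

$$\|S_t\|\le1,\qquad |a(t)-\mathrm{tr}(A^\top S_t)|\le2.\tag{5.1}$$

Define the *apparent saving*

$$\Phi(y)=\max_t\{2a(t)-|S_ty|^2\}.$$

Let $\hat t(y)$ be a maximizer, and write $\hat S=S_{\hat t}$, $\hat a=a(\hat t)$ and $s(y)=\hat Sy$. The true saving is $D=E\{2\langle AZ,s\rangle-|s|^2\}$. For a matrix $S$, put $\|S\|_\theta^2=E|SY|^2$.

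**Proposition 5.** *Let $C_0,L\ge1$ and $K\ge L^2$. Assume the following.*

*I. For all $\varrho>0$ and $0<\epsilon\le1$, the set $\mathcal S_\varrho=\{S_t:\|S_t\|_\theta\le\varrho\}$ contains an $\epsilon\varrho$-net for $\|\cdot\|_\theta$ with at most $\exp\{L\log^2(2/\epsilon)\}$ points.*

*II. For every $t$ and $0<v\le1$ there is $t'$ such that $|S_{t'}y|\le C_0v|S_ty|$ for all $y$, and*

$$a(t')\ge (v/C_0)\min\{a(t),K^{1/4}a(t)^{3/4}\}.$$

*III. On $\{\Phi<K\}$ the map $s$ is locally Lipschitz and, almost everywhere,*

$$\|\hat S\|+|\mathrm{div}(A^\top s)-\hat a|\le C_0\Phi/K .$$

*Then $|D-E\Phi|\le CLK^{-1/2}E\Phi$, where $C$ depends only on $C_0$.*

The proof uses two standard facts.

- *Concentration* (Ledoux, 2001). An $\ell$-Lipschitz function of $Z$ has variance at most $\ell^2$. It deviates from its mean or median by $u$, in a given direction, with probability at most $\exp(-u^2/2\ell^2)$.
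- *Hypercontractivity* (Janson, 1997, Theorem 5.10). For $m\ge2$, the $L^m$ norm of a polynomial in $Z$ of degree at most two is at most $m-1$ times its $L^2$ norm.

*Proof.* Put $\phi=E\Phi$ and $\hat\xi=\langle AZ,s\rangle-\hat a$. Then $D=\phi+2E\hat\xi$.

*Step 1: the apparent saving controls the amount of shrinkage.* Condition II with small $v$ shows that $\Phi>0$, and hence $|s|^2\le2\hat a$.

Suppose that $|S_ty|^2\le8a$, where $a=a(t)>0$. Let $m=\min(a,K^{1/4}a^{3/4})$ and apply II with $v=m/(8C_0^3a)$. This gives

$$\Phi(y)\ge m^2/(8C_0^4a)=\min(a,\sqrt{Ka})/(8C_0^4).$$

The same argument applies with expectations in place of pointwise values. Therefore

$$|s|^2\le2\hat a\le C\Phi\quad\text{on }\{\Phi<K\},\tag{5.2}$$

$$\|S_t\|_\theta^2\le8a(t)\ \Longrightarrow\ \|S_t\|_\theta\le C(\sqrt\phi+\phi/\sqrt K).\tag{5.3}$$

This step uses only condition II.

*Step 2: a moment bound.* We use a localized maximal inequality, in the spirit of Kneip (1994). Let $\xi(S)=\langle AZ,SY\rangle-\mathrm{tr}(A^\top S)$. It is linear in $S$, has mean zero, and has variance at most $2\|S\|_\theta^2$. Both $|\xi(S)|$ and $|SY|$ have $L^m$ norm at most $Cm\|S\|_\theta$. Taking $m=4+\log N$, the maximum of $N$ such variables has $L^4$ norm at most $C(1+\log N)\max\|S\|_\theta$.

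Let $\pi_0S=0$. For $i\ge1$, let $\pi_iS$ be a nearest point in a $2^{-i}\varrho$-net of $\mathcal S_\varrho$ given by I. Summing the bounds for the increments $\pi_{l+1}S-\pi_lS$ over $l\ge i$ gives

$$\Big\|\sup_{S\in\mathcal S_\varrho}\big\{|\xi(S-\pi_iS)|+|(S-\pi_iS)Y|\big\}\Big\|_{L^4}\le CL\varrho\,2^{-i}(i+1)^2.\tag{5.4}$$

Put $\Xi_\varrho=\sup_{\mathcal S_\varrho}(\|S\|_\theta-|SY|)$. Choose $i\le C\log(2L)$ so that $2^{-i}\varrho$ plus the right side of (5.4) is at most $\varrho/16$. The net at this level has at most $e^{CL^2}$ points. At each of them $|SY|$ is 1-Lipschitz and has mean at least $\|S\|_\theta-1$. It follows that $E\Xi_\varrho\le\varrho/16+CL$. Since $\Xi_\varrho$ is also 1-Lipschitz,

$$\Pr(\Xi_\varrho\ge\varrho/4)\le e^{-\varrho^2/128}\qquad\text{for }\varrho\ge C'L .$$

Set $\varrho_0=C''(L+\sqrt\phi+\phi/\sqrt K)$ with $C''$ large, and let $\varrho=2^l\varrho_0$ with $l\ge1$. Suppose that $\varrho/2<\|\hat S\|_\theta\le\varrho$ and $\Xi_\varrho<\varrho/4$. Then $\|\hat S\|_\theta^2\le4|s|^2\le8\hat a$, which contradicts (5.3). So $\hat S$ falls in this shell with probability at most $e^{-\varrho^2/128}$.

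Apply (5.4) with $i=0$ on $\mathcal S_{\varrho_0}$ and on each shell. Hölder's inequality and (5.1) give

$$\|\hat\xi\|_{L^2}\le CL(L+\sqrt\phi+\phi/\sqrt K).\tag{5.5}$$

*Step 3: the region of small apparent saving.* The function $\Phi$ is locally Lipschitz, with $\nabla\Phi=-2\hat S^\top s$ almost everywhere. By III and (5.2),

$$|\nabla\Phi|\le C\Phi^{3/2}/K\quad\text{a.e. on }\{\Phi<K\}.\tag{5.6}$$

Let $\chi=\min\{1,(2-4\Phi/K)_+\}$. Then $|\nabla\chi|\,|s|\le C\Phi/K$. The field $\chi A^\top s$ is bounded and locally Lipschitz, and its divergence is bounded. Stein's identity therefore gives

$$|E\chi\hat\xi|=\big|E\big[\chi\{\mathrm{div}(A^\top s)-\hat a\}+\langle\nabla\chi,A^\top s\rangle\big]\big|\le C\phi/K .$$

*Step 4: the remaining region.* We have

$$|E(1-\chi)\hat\xi|\le\|\hat\xi\|_{L^2}\Pr(\Phi>K/4)^{1/2}.$$

If $\phi\ge K/32$, then (5.5) and $L\le\sqrt K$ bound this by $CL\phi/\sqrt K$.

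Suppose that $\phi<K/32$. By (5.6), $\Psi=\min(\Phi,K)^{-1/2}$ is $C/K$-Lipschitz. By Markov's inequality it has a median of at least $(2\phi)^{-1/2}$. On $\{\Phi>K/4\}$ it is less than $(8\phi)^{-1/2}$. Hence

$$\Pr(\Phi>K/4)\le\exp\{-K^2/(C\phi)\}\le C\phi^2/K^4 .$$

In this case (5.5) is at most $CL\sqrt K$, so the bound $CL\phi/\sqrt K$ holds again. Adding Step 3 completes the proof. ∎

## 6. Concluding Remarks

In the settings above, SURE tuning gives both exact minimaxity and near-oracle savings, provided that each factor is large relative to its imbalance. Under unweighted loss in the two-way layout, this requires computing SURE from the sufficient statistic.

Some questions remain. Our constants are not optimized, so the theorems locate the thresholds but do not certify a particular small table. A factor $\log^2(2\nu)$ separates the two parts of Theorem 4. We have also not treated an unknown error variance or generalized cross-validation.

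## Appendix

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved.

### A.1. A common form

In each setting the shrinkage vector can be written as

$$s=Bw,\qquad w=g\{x+(I-\Omega)w\}+ze,\qquad x=\Gamma Y,\tag{A.1}$$

where $g=T(I+T)^{-1}$ and $T=\sum_{j=1}^kt_jM_j$, with $t\in[0,\infty]^k$ and $z\in\mathbb R$. The ingredients satisfy the following.

- $B$ and $\Omega$ are symmetric, with spectra in $[1/\nu,1]$.
- $\Gamma$ is invertible and $\|\Gamma\|\le1$.
- The $M_j$ are positive semidefinite, have norm one, and have mutually orthogonal ranges.
- $e$ is zero, or is a unit vector orthogonal to those ranges.

Since $\|g(I-\Omega)\|\le1-1/\nu$, the solution $w$ is unique and continuous in $t$, and

$$\tfrac12|gx+ze|\le|w|\le\nu|gx+ze|.\tag{A.2}$$

For finite $t$ we have $w=(I+T\Omega)^{-1}(Tx+ze)$. The symmetric matrix $H(T)=(I+T\Omega)^{-1}T$ satisfies

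$$h^\top H(T)h=\min_u\{u^\top Tu+(h-u)^\top\Omega^{-1}(h-u)\}.$$

It is therefore increasing and concave in $T$, and is bounded above by both $T$ and $\Omega^{-1}$. Minimizing $|s|$ over $z$ gives $S_t=\Pi_tBH(T)\Gamma$, where $\Pi_t$ projects on the orthogonal complement of $\partial s/\partial z$.

*Section 2.* Take $Y_i=X_i/\sqrt{V_i}$, $A=\Gamma=\mathrm{diag}(\sqrt{q_i})$, $B=\Omega=I$, $M_1=\mathrm{diag}(V_i)$ and $e=0$. Then $a=\sum q_ig_i$ and $\nu=1$.

*Section 3.* Rescale the blocks so that $\|\Sigma_{jj}\|=1$. Take $x=(kV)^{-1/2}X$ and $\Omega=\mathrm{Cov}(x)$, whose spectrum lies in $[\delta/k,1]$. Take $A=I$, $B=\Gamma=\Omega^{1/2}$, $M_j=\Sigma_{jj}$ acting on block $j$, $e=0$ and $t_j=k/\lambda_j$. Then $a=\mathrm{tr}\{\Omega H(T)\}$ and $\nu=k/\delta$.

*Section 4.* Rescale so that $\|\Sigma\|=1$. Take $x=X$, $A=\Gamma=\Sigma^{1/2}$, $B=\Omega=\Sigma$, $M_j=P_j$, $e=\mathbf 1/|\mathbf 1|$ and $t_j=1/\lambda_j$. For finite $\lambda$, the vector $w=(\Lambda+\Sigma)^{-1}(X-\mu\mathbf 1)$ solves (A.1) with $z=\langle e,w\rangle$, and $z$ runs through $\mathbb R$ as $\mu$ does. Thus (A.1) parametrizes the family and specifies the limits that we include. Here

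$$a=\mathrm{tr}\{\Sigma H(T+t_0P_0)\Sigma\},\qquad t_0=\Big(\sum_j1/t_j\Big)^{-1},$$

and $t_0$ is concave in $t$.

In all three settings $a$ is concave on $[0,\infty)^k$. With $t_{\max}=\max_jt_j$,

$$|a(t)-\mathrm{tr}\{A^\top BH(T)\Gamma\}|\le\min(1,t_{\max}).\tag{A.3}$$

The difference is zero in the first two settings. In the third, $H(T+t_0P_0)-H(T)$ is positive semidefinite of rank at most one, which gives the bound. Since $I-\Pi_t$ has rank at most one and $H\le\Omega^{-1}$, (5.1) also holds.

Finally, $\Phi$ is at least the unbiased estimate of the saving of each fixed rule, so $E\Phi\ge D^*$. Proposition 5 therefore gives $\mathrm{RSL}\le CL/\sqrt K$ whenever its conditions hold for all $\theta$ and this bound is at most one.

### A.2. The smoothness condition

**Lemma A.1.** *In the setting of A.1, suppose that condition II holds and that $a(t)\ge d_0\min(t_{\max},1)$ for all $t$. If $K\le cd_0/\nu^3$, then condition III holds. The constants depend only on $k$ and the constant in II.*

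*Proof.* Regard $\Phi$ as a function of $x$. On $\{\Phi<K\}$, (5.2) shows that every maximizer satisfies

$$\|\hat S\|\le\hat t_{\max}\le C\Phi/d_0\le\tfrac12 .$$

Fix $x^\circ$ in this set, and put $\Phi^\circ=\Phi(x^\circ)$, $\rho_j=|M_jx^\circ|$ and $\rho=\min_j\rho_j$. The choice $t_j=\Phi^\circ/d_0$, with all other parameters zero, gives $\Phi^\circ\ge2\Phi^\circ-4(\Phi^\circ\rho_j/d_0)^2$. Hence $\rho\ge d_0/(2\sqrt{\Phi^\circ})$.

Use the coordinates $u=(z,t_1\rho_1,\dots,t_k\rho_k)$, omitting $z$ if $e=0$. Then

$$s(u,x)=B\{I+T(u)\Omega\}^{-1}F(x)u,\qquad F(x)=[e,\ M_1x/\rho_1,\dots,M_kx/\rho_k].$$

The map $T(u)$ is linear, with $\|T(u)\|\le|u|/\rho$. The matrix $F(x^\circ)$ has orthonormal columns, and $F$ is $1/\rho$-Lipschitz.

For $x$ in a small ball about $x^\circ$, every maximizer has $|F(x)u|\le2\nu|s|$. By (5.2) it satisfies $|u|\le U:=C\nu\sqrt{\Phi^\circ}$. Put $\epsilon=U/\rho$. Then

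$$\nu^2\epsilon\le C\nu^3\Phi^\circ/d_0\le Cc\,\Phi^\circ/K,$$

which is small if $c$ is small. For $|u|\le U$, direct differentiation gives

$$|s|\le CU,\qquad \|\partial_us-BF\|+\|\partial_xs\|\le C\epsilon,\qquad \|\partial_u^2s\|+\|\partial_x\partial_us\|\le C/\rho .$$

The singular values of $BF(x)$ are at least $0.9/\nu$ on a small enough ball. Therefore

$$\partial_u^2|s|^2\ge\{2(0.9/\nu-C\epsilon)^2-C\epsilon\}I\ge\nu^{-2}I,\qquad \|\partial_x\partial_u|s|^2\|\le C\epsilon .$$

The function $-2a$ is convex and does not involve $x$. So $|s|^2-2a$ is strongly convex on the feasible part of $\{|u|\le U\}$. Its minimizer $\hat u(x)$ is unique and $C\nu^2\epsilon$-Lipschitz.

Almost everywhere, the derivative of $s(\hat u(x),x)$ is $BH(\hat T)+\partial_us\,\partial_x\hat u$. The second term has rank at most $k+1$ and norm at most $C\Phi/K$. Taking traces and using (A.3) proves III. ∎

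### A.3. Proof of Theorems 1(a) and 2(a)

We treat both together. In the setting of Section 2, put $k=1$, $p_1=P$ and $d_1=d$. In that of Section 3, diagonalize each $M_j$, call its eigenvalues $V_i$, and put $q_i=1$.

Let $a_j=\sum q_ig_i$, summed over block $j$. By (A.2) and $g\le H(T)\le\nu g$,

$$|S_tY|\asymp|gx|,\qquad a\asymp\sum_ja_j.$$

Also $d_j\min(t_j,1)/2\le a_j\le p_j$. Take $K=c/\kappa^2$, so that $K\le cd_j^4/p_j^3\le cd_j$ for every $j$.

*Condition II.* Let $t_j'=v\min(t_j,1)$. Then $g_i(t')\le2vg_i(t)$ for every $i$. If $t_j\le1$, concavity gives $a_j(t')\ge va_j(t)$. If $t_j>1$, then

$$a_j(t')\ge vd_j/2\ge (v/2)K^{1/4}a_j(t)^{3/4}.$$

Summing over $j$ gives II. Condition III follows from Lemma A.1, with $d_0\asymp\min_jd_j$.

*Condition I.* Measure random vectors in the $L^2$ norm $\|\cdot\|_2$. For a fixed random vector $u$ in block $j$, and $t_j\le t_j'$,

$$\|(g'-g)u\|_2^2\le\|g'u\|_2^2-\|gu\|_2^2 .$$

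Consequently, for any fixed $u$, the vectors $gu$ of norm at most $C\varrho$ can be covered by $(C/\epsilon)^{2k}$ balls of radius $\epsilon\varrho$.

On $\mathcal S_\varrho$, both $w_t$ and $gx$ have norm at most $C\varrho$. Suppose the vectors $w_t$ have been covered by $N$ balls of radius $\epsilon\varrho$, with $\epsilon\le C$. If $w_t$ lies in the ball centered at $\omega$, then (A.1) puts it within $(1-1/\nu)\epsilon\varrho$ of $g\{x+(I-\Omega)\omega\}$. For each $\omega$, cover these last vectors at radius $\epsilon\varrho/(2\nu)$. This gives a cover by $N(C/\epsilon)^{2k}$ balls of radius $\{1-1/(2\nu)\}\epsilon\varrho$.

Starting from one ball and repeating $O(\log(2/\epsilon))$ times gives a cover of logarithmic size at most $C\log^2(2/\epsilon)$. Moving the centers into the set at most doubles the radius. So I holds with $L=C$, and Proposition 5 completes the proof. ∎

### A.4. Proof of Theorem 4(a)

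Take $K=cp/\nu^5$. By continuity and compactness, it is enough to verify (A.4) below and condition II for finite $\lambda$.

The inverse of a positive definite matrix dominates the inverse of any diagonal block, extended by zeros. Also $(\Sigma^2)_{jj}\ge\Sigma_{jj}^2$. Hence $a\ge\mathrm{tr}\{\Sigma_{jj}^2(\lambda_j+\Sigma_{jj})^{-1}\}$ for each $j\ge1$. Since $\Sigma_{jj}\ge I/\nu$,

$$a(t)\ge\frac{p}{2\nu^2}\min(t_{\max},\nu).\tag{A.4}$$

*Condition II.* Let $\tau=\min\{\nu,\max(1,t_{\max})\}$, and define

$$\lambda_j'=\big(\tau\lambda_j+1_{\{t_{\max}>\nu\}}\big)/v .$$

Then $\Lambda'=(\tau\Lambda+J)/v\ge I/v$, where $0\le J\le kI$, and $J=0$ unless $\tau=\nu$.

Fix $\mu$, and write $x-\mu\mathbf 1=(\Lambda+\Sigma)w$ and $s=\Sigma w$. Substituting $\Lambda=(v\Lambda'-J)/\tau$ gives

$$\Sigma(\Lambda'+\Sigma)^{-1}(x-\mu\mathbf 1)=\frac v\tau s+\Sigma(\Lambda'+\Sigma)^{-1}\Big\{\Big(1-\frac v\tau\Big)s-\frac{Jw}{\tau}\Big\}.$$

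Because $|w|\le\nu|s|$, the right side has norm at most $(k+2)v|s|$. Minimizing over $\mu$ gives $|S_{t'}y|\le(k+2)v|S_ty|$.

Next, $\Lambda'+\Sigma\le(k+1)(\tau/v)(\Lambda+\Sigma)$, so

$$a(t')\ge va(t)/\{(k+1)\tau\}.$$

This is enough when $\tau=1$. When $\tau>1$, (A.4) gives $a/\tau^4\ge p/(2\nu^5)\ge K$, that is, $a/\tau\ge K^{1/4}a^{3/4}$. This proves II. Condition III follows from Lemma A.1 with $d_0=p/(2\nu^2)$.

*Condition I.* Here $g=\sum_{j\ge1} g_jP_j$ with scalars $g_j\in[0,1]$. We have $S_tY=Q_t\,gX$, where

$$Q_t=\Pi_t\Sigma\{I-g(I-\Sigma)\}^{-1}.$$

The inverse has norm at most $\nu$ and is $\nu^2$-Lipschitz in $g$. By (A.2), $|\partial s/\partial z|\ge1/(2\nu)$. Hence $\|Q_t\|\le\nu$, and $Q_t$ is $C\nu^4$-Lipschitz in $g$.

Since $e\perp gX$, (A.2) also gives $|S_tY|\ge|gX|/(2\nu)$. On $\mathcal S_\varrho$ we therefore have

$$g_j\le\gamma_j:=\min\{1,\ 2\nu\varrho\,(E|P_jX|^2)^{-1/2}\}.$$

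Two points of $\mathcal S_\varrho$ with $|g_j-g_j'|\le h\gamma_j$ for all $j$ are within $C\nu^5h\varrho$ of each other. A grid thus gives an $\epsilon\varrho$-net with $(C\nu^5/\epsilon)^k$ points. So I holds with $L=C\log(2\nu)$, and Proposition 5 applies. ∎

### A.5. The lower bounds

The next lemma allows approximate minimizers, so that it can be applied inside larger designs.

**Lemma A.2.** *There are absolute constants $c,C>0$ with the following property in the setting of Section 2. If $d\le cP$, there is $\theta=(b,0,\dots,0)$ such that:*

*(i) $D^*(\theta)\le Cd^2/P$;*

*(ii) every random $\hat t$ that minimizes (2.1) up to an error $\Delta\ge0$, with $E\Delta\le c\sqrt P$, has saving at most $D^*(\theta)-c\sqrt P$.*

*Proof.* It suffices to consider sequences with $d/P\to0$ and $E\Delta=o(\sqrt P)$. Since $d\ge1$, we have $P\to\infty$. Write $Y_i=X_i/\sqrt{V_i}$ and $g=g_1(t)$. The saving of the fixed rule $t$ is $f(t,b^2)$, where

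$$f(t,u)=\sum_iq_i(2g_i-g_i^2)-g^2u .$$

Call $t$ *low* if $g\le0.99$ and *high* otherwise. Let $\ell(u)$ and $h(u)$ be the suprema of $f(\cdot,u)$ over low and high $t$.

*Choice of $b$.* For low $t$ we have $a(t)\le td\le100gd$. Thus, for $u\ge P/2$, we have $0\le\ell(u)\le Cd^2/P$, and the low maximizer has $g=o(1)$. Also $P-u\le h(u)\le P-0.98u$, and $h$ decreases at rate at least $0.98$. So $\ell-h$ increases at rate at least $0.97$ on $[P/2,\infty)$, and it vanishes at some $u_0\in[0.99P,1.03P]$.

Let $M$ be a large absolute constant, and take $b>0$ with $b^2=u_0+2M\sqrt P$. Then

$$D^*=\ell(b^2)\le Cd^2/P,\qquad h(b^2)\le D^*-1.9M\sqrt P .$$

*The random terms.* Let $W=\max_m|\sum_{i\le m}q_i(Z_i^2-1)|$. The $g_i$ decrease in $i$, so summation by parts gives two bounds, uniformly in $t$. The estimated saving $2a(t)-\sum q_ig_i^2Y_i^2$ is within $W$ of $f(t,b^2+2bZ_1)$. The realized reduction in loss, $\gamma(t)$, satisfies

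$$\gamma(t)\le f(t,b^2)+(2g-g^2)W+2g(1-g)bZ_1.\tag{A.5}$$

Doob's inequality gives $EW^2\le8P$. We also have $Ee^{\lambda(Z_i^2-1)}\le\exp\{\lambda^2/(1-2|\lambda|)\}$ for $|\lambda|<1/2$, and $\sum q_i^2\le P$. The exponential maximal inequality then gives

$$\limsup\Pr(W\ge x\sqrt P)\le2e^{-x^2/4}\quad\text{for each fixed }x>0.\tag{A.6}$$

*A high value is chosen with probability bounded below.* Suppose that $-1.02M-11\le Z_1\le-1.02M-10$. Then eventually

$$P/2\le b^2+2bZ_1\le u_0-19\sqrt P,$$

and at this argument $h-\ell\ge18\sqrt P$. Given such a $Z_1$, the event $W\le8\sqrt P$ has probability at least $1/2$. Also $\Delta\le\sqrt P$ with probability tending to one. When all three events occur, $\hat t$ must be high. For large $M$, therefore,

$$\liminf\Pr(\hat t\text{ is high})\ge e^{-0.6M^2}.$$

*The resulting loss.* If $\hat t$ is low, comparison with $t=0$ gives $g^2Y_1^2\le200d+\Delta$. So $g\,1_{\{\hat t\text{ low}\}}\to0$ in probability. By Cauchy–Schwarz, the last two terms of (A.5) contribute $o(\sqrt P)$ in expectation on this event. The first term is at most $D^*$.

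If $\hat t$ is high, (A.5) gives

$$\frac{\gamma(\hat t)-D^*}{\sqrt P}\le-0.1M+\Big(\frac W{\sqrt P}-1.7M\Big)_++(0.03|Z_1|-0.1M)_+ .$$

Take expectations, using (A.6) and the bound on $EW^2$ for uniform integrability. We obtain

$$\limsup\frac{E\gamma(\hat t)-D^*}{\sqrt P}\le-0.1Me^{-0.6M^2}+3e^{-0.72M^2},$$

which is negative for large $M$. ∎

**Proof of Theorem 1(b).** Apply Lemma A.2 with $\Delta=0$, and divide by $D^*\le Cd^2/P$. ∎

**Proof of Theorem 2(b).** Use the notation of A.1. Let block 1 attain the maximum in $\kappa$, and diagonalize $M_1$ with decreasing eigenvalues. Let $J$ be the restriction of $\sqrt k\,\Omega^{1/2}$ to block 1. It is an isometry, since $\Omega_{11}=I/k$. Put $\tilde Y=J^\top Y=\sqrt k\,x_1$ and $\tilde Z=J^\top Z$.

Give $\tilde Y$ the mean in Lemma A.2, with $q_i=1$, $P=p_1$ and $d=d_1$. For $l\ge2$, choose a unit vector $h_l$ in block $l$ such that $J^\top\Omega^{1/2}h_l$ has first coordinate zero. This is possible because $p_l\ge2$. Give $x_l$ the mean $RM_l^{-1}h_l$, and let $R\to\infty$.

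Let $w^-$ be $w$ with its first block set to zero. Put $v=\Omega^{1/2}w^-$ and $G=\mathrm{diag}\{g_i(t_1/k)\}$. Solving the first block of (A.1) gives

$$s=JG\tilde Y+n,\qquad n=(I-JGJ^\top)v .$$

The vector $\Omega^{-1/2}n$ agrees with $w^-$ outside block 1, so $|v|\le C|n|$.

At the SURE minimizer, $|s|^2\le2\sum_jp_j$. Thus $w$ is bounded, and (A.2) forces $t_l\to0$ for $l\ge2$. It follows that $a=\mathrm{tr}\,G+o(1)$ and

$$w_l=t_lM_l\{x_l-(\Omega w)_l\}=t_lRh_l+o(1).$$

So $v$ is within $o(1)$ of the fixed space $\mathcal V=\Omega^{1/2}\mathrm{span}(h_2,\dots,h_k)$. Here and below, the $o(1)$ terms are dominated by a polynomial in $|Z|$, and so also vanish in expectation.

Let $W_1$ be the supremum, over $t_1$ and unit vectors $u\in\mathcal V$, of

$$|\langle Z,u\rangle|+|\langle G\tilde Z,J^\top u\rangle|+|\langle G^2\tilde Z,J^\top u\rangle|,$$

with $W_1=0$ if $k=1$. Summation by parts and Doob's inequality, applied to an orthonormal basis of $\mathcal V$, give $EW_1^2\le C$.

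We have $\langle JG\tilde Y,n\rangle=\langle(G-G^2)\tilde Y,J^\top v\rangle$. For $v\in\mathcal V$, the mean of $\tilde Y$ contributes nothing to this expression. Hence

$$|\langle JG\tilde Y,n\rangle|+|\langle Z,n\rangle|\le CW_1|n|+o(1).$$

Expanding $|s|^2$ and maximizing over $|n|$ now gives

$$2a-|s|^2\le2\,\mathrm{tr}\,G-|G\tilde Y|^2+CW_1^2+o(1),$$

$$2\langle Z,s\rangle-|s|^2\le2\langle\tilde Z,G\tilde Y\rangle-|G\tilde Y|^2+CW_1^2+o(1).$$

The choices with $t_2=\dots=t_k=0$ reproduce the one-way criterion exactly. So the first inequality shows that $\hat t_1/k$ minimizes (2.1) up to an error with $E\Delta\le C$. The second inequality and Lemma A.2 then give, for large $R$,

$$D\le\sqrt{p_1}\,(C/\kappa-c)+C .$$

When $\kappa$ is large, $p_1\ge\kappa^{2/3}$ is large and $d_1/p_1\le\kappa^{-1/2}$ is small. The lemma therefore applies, and $D<0$. ∎

**Proof of Theorem 4(b).** Take unit error variance. Put one observation in each cell of rows 1 and 2, and $\nu$ observations in every other cell. Then $\mathcal L$ splits into four orthogonal spaces, each invariant under $\Sigma$ and $\Lambda$:

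1. the contrast between rows 1 and 2, with variance 1;
2. the $r-3$ contrasts among the other rows, with variance $1/\nu$;
3. the two-dimensional space of tables constant on each of the two groups of rows;
4. the column contrasts, with a common variance in $[1/\nu,1]$.

The parameter $\mu$ affects only the third space. The first two form the problem of Section 2, with $q_i=V_i$ and

$$P=1+(r-3)/\nu,\qquad d=1+(r-3)/\nu^2 .$$

Thus $\kappa\ge c\min\{(r/\nu)^{3/2},(\nu^5/r)^{1/2}\}$, which is large under the assumptions.

Give the first two spaces the mean in Lemma A.2 and the third space mean zero. Let the column effects tend to infinity. Write $Y_{(3)}$ for the standardized data in the third space and $X_{(4)}$ for the data in the fourth.

The last two spaces contribute at most $4+\min(2r,r^2/|X_{(4)}|^2)$ to $2a-|s|^2$. For any $t_1$, the choice $t_2=z=0$ makes their contribution at least $-|Y_{(3)}|^2$. So $\hat t_1$ minimizes the one-way criterion up to an error with $E\Delta\le7$, eventually.

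The true saving on the third space is at most its total variance, which is at most 2. On the fourth, $s$ is a multiple of $X_{(4)}$. The reduction in loss there is at most the squared component of the noise along $X_{(4)}$, whose expectation has limit at most 1. Lemma A.2 now gives $D\le\sqrt P(C/\kappa-c)+4<0$. ∎

### A.6. Proof of Theorem 3

We first show that $\zeta$ is not identically zero. If it were, the weighted and unweighted projections on $\mathcal L$ would coincide. Multiplication by the cell counts would then map $\mathcal L$ into itself. Apply this to the indicator of one row. An additive table that vanishes on another row has no column effects, so the counts are constant along each row. The same holds for columns, contrary to the assumption.

For unit vectors $h_j\in E_j$, define the closed convex cone

$$\mathcal C=\{\Sigma(ze+u_1h_1+u_2h_2):z\in\mathbb R,\ u_1,u_2\ge0\}.$$

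These cones cover $\mathcal L$. We can therefore choose $h_1,h_2$ so that $\zeta$ is not almost surely orthogonal to $\mathcal C$. Let $s_\infty$ be the projection of $-\zeta$ on $\mathcal C$. Since $\zeta$ is symmetric, $E|s_\infty|^2>0$.

Take $\eta=R(h_1+h_2)$, and let $R\to\infty$ with the noise fixed. Comparison with $s=0$ shows that every minimizer of (4.2) satisfies

$$|s|\le2|\zeta|+(2\,\mathrm{tr}\,\Sigma)^{1/2}.\tag{A.7}$$

By (A.2), $t_j\to0$, while $Rt_j$ and $z$ stay bounded. Thus $a\to0$, and by (A.1) every limit point of $s$ lies in $\mathcal C$. Conversely, taking $t_j=u_j/R$ approaches any given point of $\mathcal C$. Every limit point therefore minimizes $|s+\zeta|^2$ over $\mathcal C$, and so $s\to s_\infty$.

The limit $s_\infty$ is independent of $X-\eta$. By (A.7) and dominated convergence,

$$E|X-s-\eta|^2\longrightarrow\mathrm{tr}\,\Sigma+E|s_\infty|^2>\mathrm{tr}\,\Sigma .$$

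The risk thus exceeds that of least squares for all large $R$. ∎
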